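\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\done}{\hfill\textbf{Q.E.D.}}

\begin{document}

\title{\LARGE \bf Sharp Thresholds for Social System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wai, Scaglione and Leshem proposed to recover the trust matrix of a social network by attaching stubborn agents to it and finding the sparsest matrix that explains the steady-state opinions. We determine how many stubborn agents this takes. Let each of $n$ agents trust at most $\kappa n$ peers, together with $d$ randomly chosen stubborn agents out of $\beta n$. For almost all trust weights and every $d\ge3$, the threshold is exactly $\beta=\kappa/c_d$, where $c_d>0.917$ is the load threshold of cuckoo hashing. For arbitrary weights it is $\kappa\max\{1,2\Lambda/\log(d/\Lambda)\}$ with $\Lambda=\log(e/\kappa)$, up to a factor that tends to one as $d/\Lambda$ grows. Neither result restricts how much the stubborn agents are trusted. The earlier guarantee required $\beta>(2\kappa)^{1-1/(d-2)}$ and gave them more than half of every agent's trust. We also show that it fails for some special weights.
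\end{abstract}

\section{Introduction}
Online platforms record the opinions of very many people, but not how much weight one person gives to the opinion of another. In averaging models such as DeGroot's \cite{degroot}, these weights determine the outcome of a discussion. Estimating them has become an active topic in control and signal processing; see the survey \cite{survey}.

Wai, Scaglione and Leshem \cite{wsl} called this task \emph{social system identification} (SSI) and proposed to solve it from steady states alone. They attach stubborn agents to the network, which prevents consensus, and look for the sparsest trust matrix that fits the resulting equilibria. Their main theorem, developed in \cite{wsl2}, is a sufficient condition for recovery based on expander graphs. The stubborn agents are the main cost of the experiment, and we ask exactly how many are needed.

Related work treats other experiments. Ravazzi, Tempo and Dabbene \cite{rtd} use the initial and final opinions of all agents in the Friedkin--Johnsen model. Hayden et al.\ \cite{hayden} reconstruct sparse networks from designed perturbations. Hendrickx, Gevers and Bazanella \cite{hgb} characterize generic identifiability when the graph is known. In compressed sensing, $k+1$ dense generic measurements determine a fixed $k$-sparse vector \cite{baron}, and the cost of sparse measurements has been studied for binary vectors \cite{zhang,price}. These results do not cover SSI, where the sensing matrix is a sparse random matrix multiplied by a function of the unknown network. To our knowledge, \cite{wsl,wsl2} give the best published guarantee for this experiment.

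We prove two threshold theorems, each with a converse. Suppose each of $n$ agents trusts at most $\kappa n$ peers and $d$ of the $\beta n$ stubborn agents. Theorem~\ref{thm:gen} shows that for almost all weights the threshold is $\beta=\kappa/c_d$, which is less than $1.09\kappa$ already for $d=3$. At fixed $d$, the gain over \cite{wsl} is unbounded as $\kappa\to0$. Theorem~\ref{thm:all} covers \emph{all} weights and gives the asymptotically exact tradeoff between $\beta$ and $d$. In particular, any $\beta>\kappa$ suffices when $d$ is a large constant, and $\beta<\kappa$ never does. The converse in Theorem~\ref{thm:all} also yields a counterexample to the theorem of \cite{wsl} as printed. Like that theorem, our results concern $\ell_0$ minimization with noiseless data.

\textbf{Notations}: We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones column and $\|\cdot\|_0$ for the number of nonzero entries. Logarithms are natural and $H$ is the binary entropy function. The symbols $O,o,\Omega$ refer to $n\to\infty$ with the other parameters fixed, uniformly over networks. Fixed multiples of $n$ are treated as integers; the estimates leave room for rounding.

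\section{System Model}
There are $n$ ordinary agents with opinions $\bm y(t)$, and $m$ stubborn agents with constant opinions $\bm z$. The opinions evolve as
\begin{equation}
\bm y(t+1)=\bm D\bm y(t)+\bm B\bm z,
\end{equation}
where $\bm D\in\mathbb R^{n\times n}$ and $\bm B\in\mathbb R^{n\times m}$ are nonnegative and $\bm D\one+\bm B\one=\one$. Under randomized exchanges, $\bm D$ and $\bm B$ are the mean matrices and $\bm y$ is the mean opinion. Steady states cannot reveal self-trust \cite{wsl}, so we work with relative trusts, i.e., $D_{ii}=0$. The social graph is given by the sets $\Nb_i=\{j:D_{ij}>0\}$.

\begin{assumption}
The numbers $\kappa,\beta\in(0,1)$ and $d$ are fixed, $m=\beta n$, and $|\Nb_i|\le k=\kappa n$ for all $i$. Each row of $\bm B$ has exactly $d$ nonzero entries.
\end{assumption}

In the notation of \cite{wsl}, $n_s=m$ and $\alpha=2\kappa$. The main theorem there asserts recovery as $n\to\infty$, for randomly placed nonzeros of $\bm B$, provided that
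\begin{gather}
d>\max\Big\{4,\;1+\frac{H(\alpha)+\beta'H(\alpha/\beta')}{\alpha\log(\beta'/\alpha)}\Big\},\label{eq:old1}\\
b_{\min}(2d-3)-1-2b_{\max}>0.\label{eq:old2}
\end{gather}
Here $\beta'=\beta-d/n>\alpha$, and $b_{\min},b_{\max}$ are the extreme nonzero entries of $\bm B$. Since $H(x)\ge x\log(1/x)$, condition \eqref{eq:old1} forces $\beta>(2\kappa)^{1-1/(d-2)}$. Condition \eqref{eq:old2} forces $d\ge6$ and $d\,b_{\min}>1/2$.

\section{Stubborn Agents}
We separate the weights from the random choice of stubborn agents. Agent $i$ has $d$ \emph{slots} with weights $b_{i1},\dots,b_{id}>0$. A \emph{social system} consists of $\bm D$ and these weights. A \emph{placement} is a family of injections $\sigma_i:[d]\to[m]$, and it defines $\bm B$ by $B_{i,\sigma_i(\tau)}=b_{i\tau}$. Let $S_i$ be the image of $\sigma_i$, and let $\Gamma(U)=\bigcup_{j\in U}S_j$.

\begin{assumption}
The $\sigma_i$ are independent, uniform, and drawn after the social system is fixed. The sets $S_i$ are known. Steady states are observed without noise for a set of inputs $\bm z$ that spans $\mathbb R^m$.
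\end{assumption}

\begin{observation}\cite{wsl}
The steady state is $\bm X\bm z$, where $\bm X=(\bm I-\bm D)^{-1}\bm B$ and $\bm X\one=\one$. The data are therefore equivalent to $\bm X$.
\end{observation}

\subsection{Identifying the Social System}
The noiseless estimator of \cite{wsl,wsl2} is
\begin{equation}\label{eq:ssi}
\begin{aligned}
\min_{\hat{\bm B},\hat{\bm D}\ge\bm 0}\ &\|\hat{\bm D}\|_0\\
\text{s.t.}\ \ &(\bm I-\hat{\bm D})\bm X=\hat{\bm B},\\
&\hat D_{ii}=0,\quad \hat B_{i\ell}=0\ \ (i\in[n],\ \ell\notin S_i).
\end{aligned}
\end{equation}
Feasible pairs have unit row sums, because $\bm X\one=\one$. We call the system \emph{identified} if $(\bm B,\bm D)$ is the unique minimizer. In each negative result below we exhibit a second system with the same placement, the same degrees and the same $\bm X$. Those results thus hold for every estimator, and requiring $\hat B_{i\ell}>0$ on $S_i$ changes nothing.

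Let $\bm x_i,\bm b_i,\bm d_i$ be the $i$th rows of $\bm X,\bm B,\bm D$, with the diagonal entry omitted from $\bm d_i$. Let $\bm D_{-i}$ be $\bm D$ without row and column $i$, and let $\bm M_i$ be $\bm B$ without row $i$ and without the columns in $S_i$. Put
\begin{equation}
\bm G_i=(\bm I-\bm D_{-i})^{-1},\qquad \bm A_i=\bm G_i\bm M_i .
\end{equation}
Unlike $\bm X$, the matrix $\bm A_i$ does not depend on the weights of agent $i$.

\begin{lemma}\label{lem:row}
(a) Suppose that, for every $i$, the only solution of $\bm w\bm A_i=\bm d_i\bm A_i$ with $\|\bm w\|_0\le|\Nb_i|$ is $\bm w=\bm d_i$. Then the system is identified.

(b) If for some $i$ the rows $\bm x_j$, $j\in\Nb_i$, are linearly dependent on the columns outside $S_i$, then the system is not identified.
\end{lemma}

\emph{Proof}: (a) Let $\bm X_{-i},\bm B_{-i}$ omit row $i$. The equations of the agents $j\ne i$ give
\[
\bm X_{-i}=\bm G_i\bm B_{-i}+\bm g\bm x_i,\qquad \bm g=\bm G_i(D_{ji})_{j\ne i}\ge\bm 0 .
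\]
Multiplying by $\one$ gives $\bm g=\one-\bm G_i\bm B_{-i}\one$, so all entries of $\bm g$ are less than $1$. A feasible $i$th row $(\hat{\bm b},\hat{\bm d})$ satisfies $\bm x_i=\hat{\bm d}\bm X_{-i}+\hat{\bm b}$, that is,
\[
(1-\hat{\bm d}\bm g)\,\bm x_i=\hat{\bm d}\bm G_i\bm B_{-i}+\hat{\bm b},\qquad 1-\hat{\bm d}\bm g>0 .
\]
Restrict this to the columns outside $S_i$ and compare with the true row. We obtain $\bm w\bm A_i=\bm d_i\bm A_i$ for
\[
\bm w=\frac{1-\bm d_i\bm g}{1-\hat{\bm d}\bm g}\,\hat{\bm d}.
\]
If $\|\hat{\bm d}\|_0\le|\Nb_i|$, then $\bm w=\bm d_i$. Multiplying by $\bm g$ gives $\hat{\bm d}\bm g=\bm d_i\bm g$, so $\hat{\bm d}=\bm d_i$ and $\hat{\bm b}=\bm b_i$. Every other feasible row therefore has strictly more nonzeros.

(b) Take $\bm v\ne\bm 0$ supported in $\Nb_i$ such that $\bm v\bm X_{-i}$ is supported in $S_i$. For small $c>0$, the row $(\bm b_i-c\bm v\bm X_{-i},\,\bm d_i+c\bm v)$ is feasible and has the same support as the true row. \done

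By part (b), no placement identifies a system with $\max_i|\Nb_i|>m-d$. Thus $\beta\ge\kappa$ is always necessary.

To see how close a random placement comes to this bound, call a family of sets \emph{matchable} if it has a system of distinct representatives. For $d\ge3$, let $\xi>0$ solve $d=\xi(e^\xi-1)/(e^\xi-1-\xi)$, and put
\begin{equation}
c_d=\frac{\xi}{d(1-e^{-\xi})^{d-1}} .
\end{equation}
The cuckoo hashing theorem \cite[Theorem~1.1]{fp}, obtained also in \cite{fm,dgm}, states the following. A family of $\lfloor cm\rfloor$ independent uniform $d$-subsets of $[m]$ is matchable with probability tending to $1$ if $c<c_d$, and to $0$ if $c>c_d$. One has $c_3\approx0.918$, $c_4\approx0.977$, and $c_d\uparrow1$.

\begin{theorem}\label{thm:gen}
Let $d\ge3$.
\begin{enumerate}
\item Let $\beta>\kappa/c_d$, and fix any social graph with $|\Nb_i|\le k$. With probability $1-O(n^{2-d})$, the placement is such that the system is identified for Lebesgue-almost all weights on this graph.
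\item Let $\beta<\kappa/c_d$. There is a connected social graph with $|\Nb_i|\le k$ such that, with probability $1-o(1)$, the system is identified for no choice of weights.
\end{enumerate}
\end{theorem}

The weights on a given graph range over a product of open simplices, one per agent. The total trust in the stubborn agents may be arbitrarily small.

\subsection{Proof of Theorem~\ref{thm:gen}}
We need about $n^2$ matchings at once, and hence a quantitative form of the cuckoo hashing theorem.

\begin{lemma}\label{lem:match}
Fix $d\ge3$, $0<c<c_d$ and a $d$-set $S_0\subset[m]$. Let $S_1,\dots,S_r$ be independent uniform $d$-sets, with $r\le cm$. With probability $1-O(m^{3-2d})$, every $U\subseteq[r]$ with $|U|\ge2$ satisfies $|\Gamma(U)\setminus S_0|\ge|U|$.
\end{lemma}

Appendix~\ref{app:match} contains the proof.

\emph{Part 1.} Choose $c\in(\kappa/\beta,c_d)$. For each pair $i\ne j$, condition on $S_i$ and apply the lemma to the sets indexed by $\Nb_i\cup\{j\}$, with $S_0=S_i$. Moreover, $S_1,\dots,S_n$ are distinct with probability $1-O(n^{2-d})$, which handles $|U|=1$. Since $5-2d\le2-d$, Hall's theorem gives the following with probability $1-O(n^{2-d})$: for all $i\ne j$, the sets $S_l\setminus S_i$, $l\in\Nb_i\cup\{j\}$, are matchable. Fix such a placement.

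We pass from matchings to ranks in the classical way \cite{edmonds}. Consider the minor of $\bm A_i$ with rows $\Nb_i\cup\{j\}$ and with their representatives as columns. It is a rational function of the weights of the agents other than $i$. Evaluate it at a boundary point of the simplices where $\bm D_{-i}=\bm 0$ and each matched agent puts all its weight on its representative. There $\bm G_i=\bm I$ and the minor is $\pm1$. Hence, for almost all weights of the other agents, the rows $\Nb_i\cup\{j\}$ of $\bm A_i$ are independent for every $j\neq i$.

Fix such weights, and let $V_T$ be the span of the rows of $\bm A_i$ indexed by $T$. Let $T\ne\Nb_i$ and $|T|\le|\Nb_i|$. If $V_{\Nb_i}\subseteq V_T$, then counting dimensions gives $|T|=|\Nb_i|$ and $V_T=V_{\Nb_i}$. Some row $j\in T\setminus\Nb_i$ then lies in $V_{\Nb_i}$, a contradiction. So the condition $\bm d_i\bm A_i\in V_T$ confines $\bm d_i$ to a proper subspace of $\mathbb R^{\Nb_i}$.

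There are finitely many $T$, and $\bm A_i$ does not depend on the weights of agent $i$. For almost all of those weights, a solution $\bm w$ as in Lemma~\ref{lem:row}(a) must therefore have support $\Nb_i$, and it equals $\bm d_i$ by independence. Fubini's theorem and a union over $i$ finish the proof.

\emph{Part 2.} Consider the \emph{star}, in which $|\Nb_1|=k$ and $\Nb_j=\{1\}$ for $j\ne1$. Here $\bm x_j=D_{j1}\bm x_1+\bm b_j$ for $j\ne1$, and
\[
\Big(1-\sum_{j\in\Nb_1}D_{1j}D_{j1}\Big)\bm x_1=\bm b_1+\sum_{j\in\Nb_1}D_{1j}\bm b_j .
\]
On the columns outside $S_1$, the $k$ rows $\bm x_j$, $j\in\Nb_1$, thus lie in the span of the $\bm b_j$, $j\in\Nb_1$. Since $k/m>c_d$, the sets $S_j$, $j\in\Nb_1$, are not matchable with probability $1-o(1)$. All $k\times k$ minors of these rows of $\bm B$ then vanish, whatever the weights, and Lemma~\ref{lem:row}(b) applies. \done

\begin{remark}
The condition $d\ge3$ is needed. Let $d\le2$, and let $n-k$ agents all trust the other $k$, who trust only stubborn agents. With probability $1-o(1)$, the sets $S_j$ of the second group take $\Omega(n)$ of the $O(n^2)$ possible values. So, with probability bounded away from zero, $S_i=S_j$ for some $j\in\Nb_i$. Lemma~\ref{lem:row}(b) then applies, whatever $\beta$ is.
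\end{remark}

\section{Social Systems with Arbitrary Weights}
The null set excluded by Theorem~\ref{thm:gen} can contain natural systems, such as those with equal weights. The \emph{uniform star} is the star with $D_{1j}=1/(4k)$ for $j\in\Nb_1$, $D_{j1}=1/4$ for $j\ne1$, and all slot weights equal to $3/(4d)$. It is subject to a counting bound of the kind used for pooling designs and sign matrices \cite{zhang,fssz}.

\begin{proposition}\label{prop:count}
The uniform star is identified with probability $o(1)$ if
\begin{equation}\label{eq:count}
\beta\log\big(2e(3+\sqrt{d\kappa/\beta})\big)<\kappa\log(1/\kappa).
\end{equation}
\end{proposition}

\emph{Proof}: For a $k$-set $T\not\ni1$, let $\bm c(T)\in\mathbb Z^m$ be the sum of the indicator vectors of the sets $S_j$, $j\in T$. Then
\[
\sum_{j\in T}\bm x_j=\frac k4\bm x_1+\frac{3}{4d}\bm c(T).
\]
If $\bm c(T)=\bm c(\Nb_1)$, the uniform star built on $T$ therefore has the same $\bm X$. By symmetry, we may take $\Nb_1$ uniformly random and independent of the placement.

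Let $\mu=dk/m$, and let $\mathcal C$ be the set of $\bm c\in\mathbb Z^m$ with $\sum_\ell|c_\ell-\lfloor\mu\rfloor|\le(\sqrt\mu+2)m$. Counting signs and absolute values gives $|\mathcal C|\le(2e(\sqrt\mu+3))^m$. The entries of $\bm c(\Nb_1)$ are binomial with mean $\mu$, so for this vector the sum has expectation at most $(\sqrt\mu+1)m$. Changing one $S_j$ changes the sum by at most $2d$. By the bounded differences inequality \cite{mcd}, $\bm c(\Nb_1)\in\mathcal C$ with probability $1-o(1)$.

For each placement, at most $|\mathcal C|$ sets $T$ have a value $\bm c(T)\in\mathcal C$ that no other set shares. The probability of identification is thus at most $o(1)+|\mathcal C|/\binom{n-1}{k}$. This is $o(1)$ by \eqref{eq:count}, since $\binom{n-1}{k}\ge(1-\kappa)\kappa^{-k}$. \done

Our second theorem says that this bound and the bound $\beta\ge\kappa$ are asymptotically the only obstructions. Define
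\begin{equation}\label{eq:bstar}
\Lambda=\log\frac e\kappa,\quad \lambda=\frac d\Lambda,\quad
\beta^\star=\kappa\max\Big\{1,\frac{2\Lambda}{\log\lambda}\Big\}.
\end{equation}

\begin{theorem}\label{thm:all}
For every $\varepsilon\in(0,1)$ there is $\lambda_0$ such that the following hold for all $\kappa,\beta\in(0,1)$ and all $d$ with $\lambda\ge\lambda_0$.
\begin{enumerate}
\item If $\beta\ge(1+\varepsilon)\beta^\star$, then every social system with $|\Nb_i|\le k$ is identified with probability $1-O(1/n)$.
\item If $\beta\le(1-\varepsilon)\beta^\star$, then the uniform star is identified with probability $o(1)$.
\end{enumerate}
In particular, if $\beta>\kappa$ and $d$ is large enough in terms of $\beta$ and $\kappa$, then every such system is identified with probability $1-O(1/n)$.
\end{theorem}

No constant here depends on the graph or the weights. The second term of $\beta^\star$ has the form of the first-moment bound for pooled \emph{binary} vectors in \cite{zhang}. In SSI the competing solutions form a continuum, so that calculation does not apply. Instead we adapt the swapping argument of Kahn, Koml\'os and Szemer\'edi \cite{kks} for random sign matrices. Our columns are sparse, dependent and arbitrarily weighted.

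\subsection{Proof of Theorem~\ref{thm:all}}
Put $\theta=\beta/(\kappa\Lambda)$, so that $m=\theta k\Lambda$ and $dk/m=\lambda/\theta$. Throughout, $\lambda$ is large in terms of $\varepsilon$ alone, and $n$ is large in terms of all the parameters.

\emph{Part 2.} If $\beta^\star=\kappa$, then $m<k$ and Lemma~\ref{lem:row}(b) applies. Otherwise $\Lambda>\frac12\log\lambda$ and $\theta\le2(1-\varepsilon)/\log\lambda$. Condition \eqref{eq:count} reads
\[
\theta\log\big(2e(3+\sqrt{\lambda/\theta})\big)<1-1/\Lambda .
\]
The left side increases with $\theta$, its derivative being at least $\log(6e)-\frac12$. At $\theta=2(1-\varepsilon)/\log\lambda$ it tends to $1-\varepsilon$ as $\lambda\to\infty$, while the right side tends to $1$. So Proposition~\ref{prop:count} applies.

\emph{Part 1.} Set
\[
\delta=\frac{\varepsilon}{100},\quad q=(1-\delta)m,\quad p=\frac{\delta d}{2m},\quad s_0=\frac{k}{\lambda^2}.
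\]
The hypothesis gives $k\le(1-\varepsilon/2)m$ and
\begin{equation}\label{eq:hyp}
q-k-1\ge\frac{\varepsilon m}4,\qquad \theta\ge\frac{2(1+\varepsilon)}{\log\lambda}.
\end{equation}
We also use $\binom nk\le e^{k\Lambda}$, and the fact that $\theta\log(1+c/\theta)$ increases with $\theta$ for every $c>0$.

For a real vector $\bm v$ and $a>0$, define
\[
\nu_a(\bm v)=\Prb\Big\{\sum_j\eta_jv_j=0\Big\},
\]
where the $\eta_j$ are independent and each is the difference of two independent Poisson variables of mean $a/4$. The next lemma follows the Fourier method of Hal\'asz \cite{halasz} and is proved in Appendix~\ref{app:fourier}.

\begin{lemma}\label{lem:fourier}
Let $s=\|\bm v\|_0$.

(a) For every real $z$, $\Prb\{\sum_j\eta_jv_j=z\}\le\nu_a(\bm v)$. The same bound holds with the $\eta_j$ replaced by independent Bernoulli variables with means in $[a,1/2]$.

(b) $\nu_a(\bm v)\le(1+as/2)^{-1/2}$.

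(c) $\nu_{h^2a}(\bm v)\le\nu_a(\bm v)/h+e^{-as/2}$ for every integer $h\ge1$.
\end{lemma}

\emph{Step 1: revealing the placement.} Fix $i$, condition on $\sigma_i$, and renumber the stubborn agents so that $S_i$ comes last. A \emph{null vector} is a row vector $\bm u\ne\bm 0$ with $\bm u\bm M_i=\bm 0$. At step $\ell=1,\dots,q$ we reveal which slots are assigned to stubborn agent $\ell$. This reveals the column $\bm m_\ell$ of $\bm M_i$. For each fixed $\bm u$, let
\begin{align*}
\rho_\ell(\bm u)&=\Prb\{\bm u\bm m_\ell=0\mid\text{steps }1,\dots,\ell-1\},\\
\rho(\bm u)&=\max_{\ell\le q}\rho_\ell(\bm u).
\end{align*}

A slot $\tau$ of agent $j\neq i$ is \emph{free} at step $\ell$ if $\sigma_j(\tau)\ge\ell$. Given the earlier steps, the entries of $\bm m_\ell$ have the law of $\chi_jb_{j\tau_j}$. Here $\tau_j$ is a uniform free slot, $\chi_j$ is Bernoulli with mean equal to the number of free slots divided by $m-\ell+1$, and all these variables are independent. An agent with no free slot contributes $0$.

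Let $\mathcal I$ be any set of agents that each have at least $\delta d/2$ free slots at step $\ell$. Their Bernoulli means lie in $[p,d/(\delta m)]\subseteq[p,1/2]$. Condition on their $\tau_j$ and on the entries outside $\mathcal I$. Lemma~\ref{lem:fourier}(a) gives
\begin{equation}\label{eq:mix}
\rho_\ell(\bm u)\le\Ex_{\bm\tau}\,\nu_p(\bm v^{\bm\tau}),\qquad \bm v^{\bm\tau}=(u_jb_{j\tau_j})_{j\in\mathcal I}.
\end{equation}

Call $j\ne i$ \emph{regular} if at least $\delta d/2$ of its slots have $\sigma_j(\tau)>q$. Regular agents may be used in \eqref{eq:mix} at every step. If at most $s_0/2$ agents are irregular, Lemma~\ref{lem:fourier}(b) therefore yields
\begin{equation}\label{eq:rho}
\rho(\bm u)\le\Big(1+\frac{\delta\lambda x}{8\theta}\Big)^{-1/2}\quad\text{if }\|\bm u\|_0\ge xk\ge s_0 .
\end{equation}

\begin{lemma}\label{lem:sub}
Let $L$ be a fixed subspace of dimension at most $r\le q$, and let $\varrho>0$. The probability that $L$ contains a null vector with $\rho(\bm u)\le\varrho$ is at most $\binom qr\varrho^{q-r}$.
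\end{lemma}

\emph{Proof}: Let $L_\ell$ consist of the vectors in $L$ orthogonal to $\bm m_1,\dots,\bm m_\ell$. Call step $\ell$ idle if $L_\ell=L_{\ell-1}$ and some $\bm u\in L_{\ell-1}$ has $\rho_\ell(\bm u)\le\varrho$. Such a $\bm u$ can be chosen from the earlier steps alone, so a step is idle with conditional probability at most $\varrho$. The dimension drops at most $r$ times, so on the event in the lemma at least $q-r$ steps are idle. Take a union bound over the sets of $q-r$ steps. \done

Let $\mathcal E_i$ be the event that at most $s_0/2$ agents are irregular and every null vector has $\|\bm u\|_0>\delta k$. Appendix~\ref{app:support} proves the following.

\begin{lemma}\label{lem:support}
With probability $1-O(1/n)$, $\mathcal E_i$ holds for every $i$.
\end{lemma}

\emph{Step 2: reduction to one subspace.} For a $k$-set $T\not\ni i$, let $L_T$ be spanned by $\bm d_i\bm G_i$ and the rows of $\bm G_i$ indexed by $T$. It has dimension $r\in\{k,k+1\}$ and does not depend on the placement. If the hypothesis of Lemma~\ref{lem:row}(a) fails at $i$, then $(\bm w-\bm d_i)\bm G_i$ is a null vector in some $L_T$. Let $P$ be the probability that $\mathcal E_i$ holds and $L_T$ contains a null vector. By a union bound over $i$ and $T$, it suffices to prove
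\begin{equation}\label{eq:goal}
P\le e^{-k\Lambda-\Omega(n)} .
\end{equation}

Suppose first that $\theta\ge1$. We have $\binom qr\le\binom nr\le ne^{k\Lambda}$. Lemma~\ref{lem:sub}, \eqref{eq:hyp} and \eqref{eq:rho} with $x=\delta$ give
\[
P\le n\exp\Big(k\Lambda-\frac{\varepsilon k\Lambda}{8}\log\Big(1+\frac{\delta^2\lambda}8\Big)\Big)\le ne^{-2k\Lambda}.
\]

From now on $\theta<1$. With $C$ denoting constants that depend only on $\varepsilon$, we shall show that
\begin{equation}\label{eq:goal2}
P\le C^m\lambda^{-(1-4\delta)m/2}.
\end{equation}
By \eqref{eq:hyp}, $e^{k\Lambda}\le\lambda^{(1-\varepsilon/2)m/2}$. Hence \eqref{eq:goal2} gives $e^{k\Lambda}P\le(C\lambda^{-\varepsilon/5})^m$, which implies \eqref{eq:goal}.

Put $h=\lceil\lambda^{1/2-\delta}\rceil$ and $\varrho_0=\lambda^{-2/\varepsilon}$. On $\mathcal E_i$, every null vector has $\rho(\bm u)\le(\delta^2\lambda/8)^{-1/2}\le1/h$ by \eqref{eq:rho}. Note also that
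\begin{equation}\label{eq:h}
h^{-(q-\delta k-1)}\le h^{-(1-2\delta)m}\le\lambda^{-(1-4\delta)m/2}.
\end{equation}

Fix a set $\mathcal J$ of $r$ coordinates such that $\bm u\mapsto\bm u_{\mathcal J}$ is injective on $L_T$. Lemma~\ref{lem:sub} handles two kinds of null vectors directly. Those with $\rho(\bm u)\le\varrho_0$ contribute at most $2^m\varrho_0^{\varepsilon m/4}=2^m\lambda^{-m/2}$ to $P$. Those with $\|\bm u_{\mathcal J}\|_0\le\delta k$ lie in at most $2^r$ fixed subspaces of dimension at most $\delta k$, and contribute at most $4^mh^{-(q-\delta k)}$. Both bounds are of the form \eqref{eq:goal2}.

Every other null vector in $L_T$ satisfies
\begin{equation}\label{eq:level}
\|\bm u_{\mathcal J}\|_0>\delta k,\qquad \varrho/2<\rho(\bm u)\le\varrho,
\end{equation}
for one of the $O(1)$ numbers $\varrho\in\{\frac1h,\frac1{2h},\frac1{4h},\dots\}$ that exceed $\varrho_0$. Fix such a $\varrho$. Let $\mathcal F$ be the event that $\mathcal E_i$ holds and $L_T$ contains a null vector satisfying \eqref{eq:level}. It remains to bound $\Prb(\mathcal F)$.

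\emph{Step 3: swapping.} Applied to $L_T$, Lemma~\ref{lem:sub} has exponent about $m-k$, whereas \eqref{eq:goal2} needs about $m$. We therefore apply it to a small random subspace $L'\subseteq L_T$, drawn independently of the placement as follows.

Choose a uniform subset $\mathcal I\subseteq\mathcal J$, and independent uniform slots $\tau_j\in[d]$ for $j\in\mathcal I$. With these fixed, draw $r-\delta k$ independent \emph{test vectors} with entries $\eta_jb_{j\tau_j}$ on $\mathcal I$ and zero elsewhere. Here the $\eta_j$ are as in the definition of $\nu_a$, with $a=p/h^2\le1$. Let $L'$ consist of the vectors in $L_T$ orthogonal to all test vectors. Since $\theta<1$, we have $ak\ge\delta\lambda^{2\delta}/8$, and so
\begin{equation}\label{eq:tiny}
e^{-a\delta k/16}\le\varrho_0/16\le\varrho/16 .
\end{equation}

Fix a placement in $\mathcal F$ and a corresponding $\bm u$. We claim that, over the choice of $L'$, the event $\{\bm u\in L',\ \dim L'\le\delta k\}$ has probability at least
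\begin{equation}\label{eq:Q}
Q=2^{-r}\cdot\Big(\frac\delta2\Big)^{r}\,\frac\varrho4\cdot\Big(\frac{h\varrho}{16}\Big)^{r-\delta k}.
\end{equation}

First, with probability $2^{-r}$, $\mathcal I$ is the set of regular agents in $\mathcal J$. In that case $|\mathcal J\setminus\mathcal I|\le s_0/2\le\delta k/2$.

Second, choose $\ell$ with $\rho_\ell(\bm u)>\varrho/2$. All the $\tau_j$ are free at step $\ell$ with probability at least $(\delta/2)^r$. Given this, \eqref{eq:mix} and $\nu_p\le1$ show that $\nu_p(\bm v^{\bm\tau})\ge\varrho/4$ with probability at least $\varrho/4$. Fix such a $\bm\tau$. Since $\|\bm v^{\bm\tau}\|_0\ge\delta k/2$, Lemma~\ref{lem:fourier}(c) and \eqref{eq:tiny} give $\nu_a(\bm v^{\bm\tau})\ge h\varrho/8$. So each test vector is orthogonal to $\bm u$ with probability at least $h\varrho/8$.

Third, let $V\subseteq L_T$ have dimension at least $\delta k$. Its restriction to $\mathcal I$ has dimension at least $\delta k/2$. Orthogonality of a test vector to $V$ thus determines at least $\delta k/2$ of the $\eta_j$ from the others, as in Odlyzko's argument \cite{odlyzko}. By Lemma~\ref{lem:fourier}(a,b), each $\eta_j$ takes any given value with probability at most $(1+a/2)^{-1/2}\le e^{-a/8}$. By \eqref{eq:tiny}, a test vector is orthogonal to $V$ with probability at most $\varrho/16$.

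Given the earlier test vectors, each new one is therefore orthogonal to $\bm u$ and lowers the current dimension with probability at least $h\varrho/8-\varrho/16\ge h\varrho/16$. This proves the claim.

Now consider the joint event that $\dim L'\le\delta k$ and $L'$ contains a null vector with $\rho(\bm u)\le\varrho$. Conditioning on the placement shows that its probability is at least $Q\,\Prb(\mathcal F)$. Conditioning on $L'$ and using Lemma~\ref{lem:sub} shows that it is at most $2^m\varrho^{q-\delta k}$. Hence
\[
\Prb(\mathcal F)\le C^m\varrho^{\,q-r-1}h^{-(r-\delta k)}\le C^mh^{-(q-\delta k-1)},
\]
where we used $q-r-1\ge0$ and $\varrho\le1/h$. With \eqref{eq:h}, this proves \eqref{eq:goal2} and Part 1.

The last assertion of the theorem follows because $\beta^\star=\kappa$ once $\log\lambda\ge2\Lambda$. \done

\section{Numerical Results}
This section evaluates the conditions above; it involves no simulation. Table~\ref{tab} compares the least $\beta$ allowed by \eqref{eq:old1} as $n\to\infty$ with the threshold of Theorem~\ref{thm:gen}. We use $d=6$, the least value compatible with \eqref{eq:old2}. In the three rows, the number of stubborn agents falls by factors of about $5.5$, $10$ and $18$. Reducing $d$ to $3$ costs less than $9\%$.

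\begin{table}[h]
\centering
\caption{Required ratio $\beta$ of stubborn to ordinary agents}
\label{tab}
\begin{tabular}{c|c|c|c}
$\kappa$ & Eq.~\eqref{eq:old1}, $d=6$ & $\kappa/c_6$ & $\kappa/c_3$\\ \hline
$0.05$ & $0.275$ & $0.0501$ & $0.0545$\\
$0.005$ & $0.0507$ & $0.00501$ & $0.00545$\\
$0.0005$ & $0.00914$ & $0.000501$ & $0.000545$
\end{tabular}
\end{table}

Next take the uniform star with $\kappa=10^{-5}$, $\beta=3\kappa$ and $d=48$. The right side of \eqref{eq:old1} tends to about $32.5<48$. All slot weights equal $1/64$, so the left side of \eqref{eq:old2} is $27/64>0$. The hypotheses of \cite{wsl} thus hold. However, \eqref{eq:count} holds too, since
\[
3\log(14e)\approx10.92<11.51\approx\log(10^5).
\]
With probability tending to one, a different uniform star produces the same data. Conditions \eqref{eq:old1} and \eqref{eq:old2} therefore do not guarantee recovery for all weights. They do guarantee it for almost all weights, because \eqref{eq:old1} implies $\beta>2\kappa>\kappa/c_d$.

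\section{Conclusions}
We have determined how many randomly placed stubborn agents SSI needs in the worst case over social graphs. For almost all weights the answer is a matching threshold, exact for every $d\ge3$. For all weights it is asymptotically the larger of a dimension bound and a counting bound. The amount of trust in the stubborn agents affects neither threshold.

We do not claim an efficient algorithm or stability under noise at these thresholds. The constant $\lambda_0$ given by our proof is large, and the exact threshold for all weights at small $d$ remains open.

\appendix
\subsection{Proof of Lemma~\ref{lem:match}}\label{app:match}
If a set $U$ of size $u$ violates the conclusion, then $\Gamma(U)$ lies in some $W\supseteq S_0$ with $|W|=u+d-1\le du$. Choose $\gamma\in(0,1/2)$ with $e^2d^d\gamma^{d-2}\le1/2$. For $2\le u\le\gamma m$, a violation of size $u$ has probability at most
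\[
\binom mu\binom m{u-1}\Big(\frac{du}m\Big)^{du}\le\frac{2u}m\Big[e^2d^d\Big(\frac um\Big)^{d-2}\Big]^u .
\]
Bound all but two of the $u$ bracketed factors by $1/2$. The sum over $u$ is then $O(m^{-1-2(d-2)})=O(m^{3-2d})$.

For $u>\gamma m$, choose $c'\in(c,c_d)$ and add independent sets until there are $\lfloor c'm\rfloor$. Let $\Delta$ be the number of sets left unmatched by a maximum matching of the enlarged family. The cuckoo hashing theorem gives $\Ex\Delta=o(m)$, and changing one set changes $\Delta$ by at most $1$. By \cite{mcd}, $\Prb\{\Delta\ge\zeta m\}=e^{-\Omega(m)}$ for $\zeta=(c'-c)(\gamma/2)^d/4$.

Suppose the original family has a violation with $u>\gamma m$. Each added set lies in its $W$ with probability at least $(\gamma/2)^d$. With conditional probability at least $1/2$, at least $2\zeta m$ of them do, and then
\[
\Delta\ge u+2\zeta m-|W|\ge\zeta m .
\]
A large violation therefore has probability at most $2\,\Prb\{\Delta\ge\zeta m\}=e^{-\Omega(m)}$. \done

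\subsection{Proof of Lemma~\ref{lem:fourier}}\label{app:fourier}
The case $s=0$ is trivial. Otherwise, identify the additive group generated by the $v_j$ with $\mathbb Z^g$. On the torus $(\mathbb R/\mathbb Z)^g$, with Haar probability measure $|\cdot|$, put
\[
f(\omega)=\sum_j\sin^2(\pi\langle\omega,v_j\rangle).
\]
For $v_j\ne0$, the number $\langle\omega,v_j\rangle$ is uniform modulo $1$. The characteristic function of $\eta_j$ at $\phi$ is $e^{-a\sin^2(\phi/2)}$, so Fourier inversion gives $\nu_a(\bm v)=\int e^{-af}$.

(a) Every point probability is at most the integral of the modulus of the characteristic function. This proves the first claim. For a Bernoulli variable of mean $a'\in[a,1/2]$, the modulus is
\[
\big(1-4a'(1-a')\sin^2(\phi/2)\big)^{1/2}\le e^{-a\sin^2(\phi/2)},
\]
which proves the second.

(b) By H\"older's inequality and $\sin(\pi y/2)\ge y$ on $[0,1]$,
\[
\int e^{-af}\le\int_0^1e^{-asy^2}dy\le\int_0^1\Big(1+\frac{2asy^2}3\Big)^{-3/2}dy .
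\]
The last integral equals $(1+2as/3)^{-1/2}$.

(c) Let $E_y=\{f\le y\}$. Since $\sqrt f$ is subadditive, the $h$-fold sumset of $E_y$ lies in $E_{h^2y}$. Kneser's theorem \cite{kneser} states that nonempty compact subsets of a torus satisfy $|E+E'|\ge\min\{1,|E|+|E'|\}$. If $h^2y<s/2$, then $|E_{h^2y}|<1$, because $f$ has mean $s/2$. In that case $|E_y|\le|E_{h^2y}|/h$. Therefore
\begin{align*}
\nu_{h^2a}(\bm v)&=\int_0^\infty e^{-x}|E_{x/(h^2a)}|\,dx\\
&\le\frac1h\int_0^{as/2}e^{-x}|E_{x/a}|\,dx+e^{-as/2},
\end{align*}
and the last integral is at most $\nu_a(\bm v)$. \done

\subsection{Proof of Lemma~\ref{lem:support}}\label{app:support}
\emph{Irregular agents.} Fix $i$. The number of slots of agent $j$ assigned beyond $q$ is hypergeometric with mean $\delta d$. The Chernoff bound holds for this law \cite{hoeffding}, so $j$ is irregular with probability at most $e^{-\delta\lambda\Lambda/8}\le\kappa/(4\lambda^2)$. The agents are independent and the expected number of irregular ones is at most $s_0/4$. More than $s_0/2$ are thus irregular with probability $e^{-\Omega(n)}$.

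\emph{Supports of size at most $s_0$.} Let $U$ be the support of a null vector of some $\bm M_i$. Each element of $\Gamma(U)\setminus S_i$ lies in at least two of the sets $S_j$, $j\in U$. With $s=|U|+1\ge2$, this gives
\[
|\Gamma(U\cup\{i\})|\le d+d|U|/2\le 3ds/4 .
\]
Let $2\le s\le2s_0$, $w=\lfloor3ds/4\rfloor$ and $y=s/(2s_0)$. By \eqref{eq:hyp}, $e^3ds/m\le y\lambda^{-1/2}$. The probability that some $s$ agents have at most $w$ stubborn neighbors in total is at most
\begin{align*}
\binom ns\binom mw\Big(\frac wm\Big)^{ds}
&\le\Big[\frac{en}s\Big(\frac{e^3ds}m\Big)^{d/4}\Big]^s\\
&\le\Big[\frac{e^\Lambda\lambda^2}{2y}\big(y\lambda^{-1/2}\big)^{\lambda\Lambda/4}\Big]^s\le\Big(\frac y2\Big)^s .
\end{align*}
The sum over $s$ is $O(1/n)$, and this single event covers all $i$.

\emph{Supports of size $s=xk$ with $\lambda^{-2}\le x\le\delta$.} Fix $i$. Apply Lemma~\ref{lem:sub} to each coordinate subspace of dimension $s$, with $\varrho$ given by \eqref{eq:rho}. Since $q\le n$ and $q-s\ge m/2$, the probability that at most $s_0/2$ agents are irregular and such a null vector exists is at most
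\begin{equation}\label{eq:mid}
\binom ns^2\Big(1+\frac{\delta\lambda x}{8\theta}\Big)^{-m/4}.
\end{equation}
We have $\log\binom ns\le k\Lambda\,x\log(e/x)$. Monotonicity in $\theta$, with $\theta\ge2/\log\lambda$ and $\log\lambda\ge16/\delta$, gives
\[
\frac m4\log\Big(1+\frac{\delta\lambda x}{8\theta}\Big)\ge k\Lambda\,\psi(x),\qquad \psi(x)=\frac{\log(1+\lambda x)}{2\log\lambda}.
\]
If $x\ge\lambda^{-1/2}$, then $\psi(x)\ge1/4\ge3\delta\log(e/\delta)$. If $x\le\lambda^{-1/2}$, concavity gives $\psi(x)\ge x\sqrt\lambda/4\ge3x\log(e\lambda^2)$. In both cases $\psi(x)\ge3x\log(e/x)$, so \eqref{eq:mid} is at most $e^{-s}\le e^{-s_0}$. A union bound over $i$ and $s$ completes the proof. \done

\begin{thebibliography}{99}
\bibitem{degroot} M.~H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer. Statist. Assoc.}, vol.~69, 1974.
\bibitem{survey} C.~Ravazzi, F.~Dabbene, C.~Lagoa, and A.~V. Proskurnikov, ``Learning hidden influences in large-scale dynamical social networks,'' \emph{IEEE Control Syst.}, vol.~41, no.~5, 2021.
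\bibitem{wsl} H.-T. Wai, A.~Scaglione, and A.~Leshem, ``The social system identification problem,'' in \emph{Proc. IEEE CDC}, 2015, arXiv:1503.07288.
\bibitem{wsl2} H.-T. Wai, A.~Scaglione, and A.~Leshem, ``Active sensing of social networks,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~2, 2016, arXiv:1601.05834.
\bibitem{rtd} C.~Ravazzi, R.~Tempo, and F.~Dabbene, ``Learning influence structure in sparse social networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, 2018.
\bibitem{hayden} D.~Hayden, Y.~H. Chang, J.~Gon\c{c}alves, and C.~Tomlin, ``Compressed sensing for network reconstruction,'' arXiv:1411.4095.
\bibitem{hgb} J.~M. Hendrickx, M.~Gevers, and A.~S. Bazanella, ``Identifiability of dynamical networks with partial node measurements,'' arXiv:1803.05885.
\bibitem{baron} D.~Baron, M.~F. Duarte, M.~B. Wakin, S.~Sarvotham, and R.~G. Baraniuk, ``Distributed compressive sensing,'' arXiv:0901.3403.
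\bibitem{zhang} P.~Zhang, F.~Krzakala, M.~M\'ezard, and L.~Zdeborov\'a, ``Non-adaptive pooling strategies for detection of rare faulty items,'' arXiv:1302.0189.
\bibitem{price} Y.~Chaabouni and D.~Gamarnik, ``The price of sparsity: Sufficient conditions for sparse recovery using sparse and sparsified measurements,'' arXiv:2509.01809.
\bibitem{fp} N.~Fountoulakis and K.~Panagiotou, ``Sharp load thresholds for cuckoo hashing,'' \emph{Random Struct. Algorithms}, vol.~41, 2012, arXiv:0910.5147.
\bibitem{fm} A.~Frieze and P.~Melsted, ``Maximum matchings in random bipartite graphs and the space utilization of cuckoo hash tables,'' \emph{Random Struct. Algorithms}, vol.~41, 2012.
\bibitem{dgm} M.~Dietzfelbinger, A.~Goerdt, M.~Mitzenmacher, A.~Montanari, R.~Pagh, and M.~Rink, ``Tight thresholds for cuckoo hashing via XORSAT,'' in \emph{Proc. ICALP}, 2010.
\bibitem{edmonds} J.~Edmonds, ``Systems of distinct representatives and linear algebra,'' \emph{J. Res. Nat. Bur. Standards B}, vol.~71, 1967.
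\bibitem{fssz} A.~Ferber, A.~Sah, M.~Sawhney, and Y.~Zhu, ``Sparse recovery properties of discrete random matrices,'' arXiv:2203.06115.
\bibitem{mcd} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, 1989.
\bibitem{kks} J.~Kahn, J.~Koml\'os, and E.~Szemer\'edi, ``On the probability that a random $\pm1$-matrix is singular,'' \emph{J. Amer. Math. Soc.}, vol.~8, 1995.
\bibitem{halasz} G.~Hal\'asz, ``Estimates for the concentration function of combinatorial number theory and probability,'' \emph{Period. Math. Hungar.}, vol.~8, 1977.
\bibitem{odlyzko} A.~M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$ vectors,'' \emph{J. Combin. Theory Ser. A}, vol.~47, 1988.
\bibitem{kneser} M.~Kneser, ``Summenmengen in lokalkompakten abelschen Gruppen,'' \emph{Math. Z.}, vol.~66, 1956.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
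\end{thebibliography}

\end{document}
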